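\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bal}{\boldsymbol{\alpha}}

\begin{document}
\title{The Energy--Margin Law for Boosting Classifiers\\ over Noisy Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the transmit energy needed to evaluate a weighted vote of $T$ base classifiers that communicate over a noisy broadcast channel. The base classifiers may allocate power, relay and code interactively. For inputs of decision margin at least $\gamma$, the worst-case energy is
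$\Theta\big(\min\{\gamma^{-2},T\}\log\log(16+\min\{T,\log_+\frac{1}{\gamma T}\})\big)$
for all $T$ and $\gamma$. Accordingly, votes with $B$-bit coefficients cost $\Theta(T\log\log B)$ for $16\le B\le T$. An unweighted vote is known to cost $\Theta(T)$. In contrast, polynomially bounded coefficients cost $\Theta(T\log\log\log T)$, and the single output bit of a general weighted vote costs as much as recovering all $T$ votes. The converse rests on two structural results: every low-energy scheme looks like an Ising model on a random subcube, and no Ising model with moderate local fields can concentrate a sum with generic weights.
\end{abstract}

\section{Introduction}

A boosting classifier such as AdaBoost~\cite{FS} combines the outputs $f_1,\ldots,f_T\in\{+1,-1\}$ of $T$ base classifiers into the decision
\begin{equation}\label{eq:vote}
\sign(g),\qquad g=\sum_{t=1}^T\alpha_tf_t,
\end{equation}
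where $\alpha_t\ge0$ and $\sum_t\alpha_t=1$. We call $f_t$ a \emph{vote}, $g$ the \emph{score} and $|g|$ the \emph{decision margin}. Bagging is the case $\alpha_t=1/T$.

Kim, Cassuto, and Varshney~\cite{KCV} asked how a power budget should be spent when the votes reach the weighted voter over noisy channels. They bounded the probability that noise changes the decision in terms of the margin, and allocated power by minimizing proxies for this mismatch probability. This line of work was continued in~\cite{KSCV,BenHur}. These papers optimize particular architectures. They leave open how much energy a weighted vote of a given margin \emph{requires}, and whether nonuniform coefficients make the task easier or harder.

We answer both questions for a shared wireless medium. The links are those of~\cite{KCV}: antipodal symbols, Gaussian noise and hard decisions. Each base classifier can also overhear the others, and arbitrary interactive coding is allowed. Theorem~\ref{thm:main} gives the order of the minimum energy for every ensemble size and every margin.

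With equal amplitudes, this is the \emph{noisy broadcast} model of El Gamal~\cite{ElGamal}. Gallager~\cite{Gallager} showed that the receiver can recover all $T$ bits, with any fixed error probability, from $O(T\log\log T)$ transmissions. Goyal, Kindler, and Saks~\cite{GKS} proved this optimal. Their lower bound concerns the $T$-bit output and does not apply to a single decision (see the discussion in~\cite{DKMR}). Kushilevitz and Mansour~\cite{KM} computed unweighted thresholds with $O(T)$ transmissions, and~\cite{GKS} extended this to all symmetric functions. We show that the linear bound fails for weighted thresholds, and we determine by how much at every precision. We know of no earlier superlinear lower bound for a weighted vote in this model.

Our setting differs from \emph{noisy query} models~\cite{FRPU,GLX}, in which each observation concerns one input bit and the unweighted majority already costs $\Theta(T\log T)$. It also differs from \emph{planar sensor networks}~\cite{DKMR,DR}, where the $\Omega(T\log\log T)$ bounds for parity and majority use the short range of each transmitter. Those arguments apply to the unweighted majority, so they cannot give a superlinear bound here.

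Our problem is closer to the \emph{communication complexity} of threshold gates. Our scheme follows the idea of Nisan~\cite{Nisan} and Viola~\cite{Viola} of locating the scale of the score by binary search with fingerprints. Our input distribution adapts the Hilbert-matrix distribution used by Srinivasan and Yehudayoff~\cite{SY} for the greater-than function; earlier bounds appear in~\cite{Viola,BW}. However, cutting the network in two shows only that about $\log B$ bits must cross the cut. The main work of this paper is to turn that $\log B$ into a factor $\log\log B$ that multiplies $T$.

Section~\ref{sec:model} defines the model and states the energy--margin law. Section~\ref{sec:scheme} describes an order-optimal scheme, Section~\ref{sec:converse} develops the converse, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Noisy Weighted Voting Model}\label{sec:model}

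\subsection{Schemes and Their Energy}

Node $t\in\{1,\ldots,T\}$ knows $f_t$, and node $0$ is the voter. All nodes know $\bal=(\alpha_1,\ldots,\alpha_T)$, the target margin $\gamma$ and the noise level. They have private and shared randomness. We fix a minimum amplitude $r_0>0$.

\begin{definition}[Scheme]
A scheme is a finite sequence of slots. Each slot has a transmitter and an amplitude $r\ge r_0$, which may depend on $\bal$, $\gamma$ and the shared randomness. The transmitter sends $\pm r$, where the sign is any function of its vote, its randomness and its earlier receptions. Every other node receives $\sign(\pm r+z)$, where the noises $z\sim\mathcal N(0,1)$ are independent across slots and receivers. At the end the voter outputs a decision. The \emph{energy} is $\sum r^2$ over all slots, maximized over the shared randomness. The \emph{mismatch probability} $P_m$ is the probability that the output differs from $\sign(g)$.
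\end{definition}

Thus each reception is flipped with probability $Q(r)$, where $Q$ is the Gaussian tail function.

\begin{definition}[Minimum Energy]
Let $\mathcal C^*(\bal,\gamma)$ be the infimum of the energy over schemes with $P_m\le\frac13$ for every vote vector satisfying $|g|\ge\gamma$. Let $\mathcal C^*(T,\gamma)=\sup_{\bal}\mathcal C^*(\bal,\gamma)$.
\end{definition}

Logarithms are natural unless marked, $\log_+u=\max\{0,\log u\}$, and $[N]=\{1,\ldots,N\}$. All constants depend only on $r_0$, and $C$ may change from line to line. Every $o(1)$ refers to $T\to\infty$ and is uniform in the other parameters. For a bit string $x$, we write $x^D$ for $x$ with the coordinates in $D$ flipped, and $x^i=x^{\{i\}}$.

\subsection{The Energy--Margin Law}

\begin{theorem}[Energy--Margin Law]\label{thm:main}
For all $T\ge1$ and $0<\gamma\le1$,
\begin{equation}\label{eq:law}
\mathcal C^*(T,\gamma)=\Theta\!\left(\min\{\gamma^{-2},T\}\cdot\log\log\Big(16+\min\Big\{T,\log_+\frac1{\gamma T}\Big\}\Big)\right).
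\end{equation}
\end{theorem}

\begin{corollary}[Coefficient Precision]\label{cor:bits}
Let $2\le B\le T$. In the worst case over coefficients proportional to integers in $[0,2^B]$, the energy needed for $P_m\le\frac13$ on every untied vote vector is $\Theta(T\log\log(16+B))$.
\end{corollary}
\begin{IEEEproof}
Appendix~\ref{pf:main} proves both statements.
\end{IEEEproof}

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Regimes of the Energy--Margin Law}
\centering
\begin{tabular}{|c|c|}\hline
Decision margin & Order of minimum energy\\ \hline\hline
$T^{-1/2}\le\gamma\le1$ & $\gamma^{-2}$\\ \hline
$T^{-1}\le\gamma\le T^{-1/2}$ & $T$\\ \hline
$\gamma=T^{-a}$, fixed $a>1$ & $T\log\log\log T$\\ \hline
$\gamma\le\exp(-T^{a})$, fixed $a>0$ & $T\log\log T$\\ \hline
\end{tabular}
\end{table}

\begin{remark}[Boosting and Bagging]
An untied bagging classifier has margin at least $1/T$, so it never needs more than linear energy. Nonuniform coefficients lower the optimized proxies of~\cite{KCV}, but they also permit much smaller margins. In the worst case the second effect dominates.
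\end{remark}

\begin{remark}[El Gamal's Model]
Our schemes use only the amplitude $r_0$, while the converse allows any power allocation. Hence \eqref{eq:law} is also the number of transmissions needed over binary symmetric channels with any fixed, known crossover probability in $(0,\frac12)$.
\end{remark}

\section{An Order-Optimal Scheme}\label{sec:scheme}

\subsection{Resource Allocation}

Fix $\delta\le10^{-3}$. Classifier $t$ repeats its vote an odd number of times, enough for majority decoding to have a known error probability
\begin{equation}\label{eq:alloc}
p_t\le\delta/(1+T\alpha_t)^2 .
\end{equation}
Since $\sum_t\log(1+T\alpha_t)\le T$, this takes energy $O(T\log\frac1\delta)$. It gives $\sum_t\alpha_t^2p_t\le\delta/T$, and the left side is the Gaussian proxy of~\cite{KCV}. Every node now has an independent noisy copy $Y\in\{\pm1\}^T$ of the votes, with $\E Y_t=\rho_tf_t$ and $\rho_t=1-2p_t$. (A node simulates the noise on its own vote.) Note that $\rho_t^{-2}-1\le16p_t$.

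\subsection{Measuring Phases of the Score}

As in~\cite{KM,GKS}, the voter averages short reports from many listeners. Our reports estimate a complex phase without bias.

\begin{lemma}[Phase Estimation]\label{lem:phase}
Suppose that $\sum_t\varphi_t^2p_t\le1$. Then $n$ nodes with unused copies, using two slots each, let the voter estimate $\exp(\ii\sum_t\varphi_tf_t)$ with mean squared error $O(1/n)$.
\end{lemma}
\begin{IEEEproof}
Each node forms $\Psi=\prod_t(\cos\varphi_t+\ii\rho_t^{-1}Y_t\sin\varphi_t)$. Then $\E\Psi=\exp(\ii\sum_t\varphi_tf_t)$ and $|\Psi|^2\le\exp(16\sum_t\varphi_t^2p_t)\le e^{16}$. The node sends two random signs with means $e^{-8}\operatorname{Re}\Psi$ and $e^{-8}\operatorname{Im}\Psi$. The voter averages its receptions and divides by $e^{-8}(1-2Q(r_0))$.
\end{IEEEproof}

The lemma allows about $\delta^{-1/2}$ adaptive measurements of $e^{\ii\xi g}$, at arbitrarily high frequencies $\xi$, for an additional energy $O(T)$. Algorithm~\ref{alg} uses them to find the scale of $g$ and then its sign. The constant $C_1$ is chosen in Appendix~\ref{pf:upper}.

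\begin{algorithm}
\caption{Weighted voting by a search over scales}\label{alg}
\begin{algorithmic}[1]
\State Put $\Delta_j=2^j\gamma$. Let $j^*\ge1$ be minimal with $\Delta_{j^*}\ge2C_1/T$, and let $h=\lceil\log_2(16+j^*)\rceil$.
\State Distribute the noisy copies according to \eqref{eq:alloc}, with $\delta=\Theta(h^{-4})$.
\State Estimate $g$ to within $C_1/T$. If the estimate exceeds $C_1/T$ in magnitude, its sign is the output and the remaining slots are ignored.
\State Set $(j_0,j_1)=(0,j^*)$.
\While{$j_1>j_0+1$}
\State Put $j=\lfloor(j_0+j_1)/2\rfloor$. Average estimates of $\cos(\xi g)$ over $\Theta(h)$ independent uniform $\xi\in[0,1/\Delta_j]$.
\State Set $j_1=j$ if the average exceeds $\frac12$, and $j_0=j$ otherwise. Announce the choice.
\EndWhile
\State Output the sign of an estimate of $\sin(g/(8\Delta_{j_0}))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Achievability]\label{thm:upper}
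The upper bound in \eqref{eq:law} holds, with all amplitudes equal to $r_0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:upper}.
\end{IEEEproof}

\section{Converse for Interactive Schemes}\label{sec:converse}

\subsection{Hard Ensembles}

Let $T$ be large, let $B$ be an integer with $2\le B\le T^{0.0002}$, and put
\begin{equation}
N=2^B,\qquad q=\lfloor T^{0.002}\rfloor,\qquad n=\lfloor(T-1)/(2q)\rfloor .
\end{equation}

\begin{definition}[Hard Ensemble]\label{def:hard}
Let $\mathbf w\in[N]^q$. Class $c\in[q]$ consists of two groups $G_c^+$ and $G_c^-$ of $n$ classifiers each, all with unnormalized coefficient $w_c$. One more classifier has coefficient $1$, and the rest have coefficient $0$. The classifiers outside the groups always vote $+1$. For $t\in G_c^\pm$, let $x_t\in\{0,1\}$ indicate that $f_t=\pm1$, respectively. Put
\begin{equation}
s^\pm=\sum_{c=1}^qw_c\sum_{t\in G_c^\pm}x_t,\qquad d=s^+-s^-+\tfrac12 .
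\end{equation}
The \emph{hard distribution} is $\mu(x)\propto K(d)$, where $K=K_1+K_0$ and
\begin{equation}
K_1(d)=\frac{\mathbf 1\{|d|<N\}}{|d|},\qquad K_0(d)=\frac{\sqrt B}{N}\,\mathbf 1\{|d|<2N\}.
\end{equation}
\end{definition}

The unnormalized score is the odd integer $2d$, and the coefficients sum to at most $TN$. Hence the decision is $\sign(d)$ and the margin is at least $2^{-B}/T$.

\begin{theorem}[Converse]\label{thm:lower}
For all but an $e^{-\Omega(q)}$ fraction of $\mathbf w\in[N]^q$, every scheme of energy at most $\kappa T$, where $\kappa\ge1$, satisfies
\begin{equation}
P_m\ge\frac12-\frac{e^{C\kappa}}{\log B}-o(1)
\end{equation}
when $x$ is drawn from the hard distribution.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:lower}.
\end{IEEEproof}

\begin{remark}[Classification Error]
Label each input by $\sign(d)$. The noiseless ensemble then makes no errors. Yet as $B\to\infty$, every scheme whose energy is a small enough multiple of $T\log\log B$ has classification error at least $\frac12-o(1)$. Retraining the coefficients cannot help, because the voter's rule is already arbitrary.
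\end{remark}

The proof combines the results of the next two subsections.

\subsection{Ising Approximation}

Fix a scheme of energy at most $\kappa T$, and fix its shared randomness. Call a classifier \emph{active} if it spends energy at most $20\kappa$. Call a class \emph{usable} if at least half of each of its two groups is active. At most $T/20$ classifiers are inactive, so at most $T/(10n)\le q/2$ classes are unusable.

Let $S$ contain one uniformly random active classifier from each group of each usable class. The choices are independent of each other and of $x$. Then $k=|S|$ satisfies $q\le k\le2q$, and
\begin{equation}\label{eq:sparseS}
\Pr(U\subseteq S)\le(2/n)^{|U|}\quad\text{for every set }U .
\end{equation}
We write $x_{-S}$ for the bits outside $S$, and $x[z]$ for $x$ with $x_S$ replaced by $z\in\{0,1\}^S$.

\begin{theorem}[Ising Approximation]\label{thm:ising}
There is a constant $c_0>0$ with the following property. Let $1\le\kappa\le c_0\log\log T$, and let $x$ have any distribution $\mu$. Then there is a random variable $W$, defined jointly with $x$, that determines $S$, $x_{-S}$, the output of the scheme, and a function
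\begin{equation}\label{eq:Phi}
\Phi(z)=h_0+\sum_{i\in S}h_iz_i-\frac12\Big\|\sum_{i\in S}z_iv_i\Big\|^2
\end{equation}
with real numbers $h_i$ and Euclidean vectors $v_i$, such that the following hold.
\begin{enumerate}
\item[(a)] The expected total variation distance between the law of $x_S$ given $W$ and the law proportional to $\mu(x[z])e^{\Phi(z)}$ is $o(1)$.
\item[(b)] Let $\Xi_i=|\Phi(x_S^i)-\Phi(x_S)|+\|v_i\|^2$. For a uniformly random $i\in S$ and every $u>0$,
$\Pr(\Xi_i>u)\le e^{C\kappa}/u+o(1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:ising}.
\end{IEEEproof}

The quadratic part of \eqref{eq:Phi} is negative semidefinite. Because of this, one extra Gaussian observation makes the likelihood a product of a function of $s^+$ and a function of $s^-$, as in a two-party protocol.

\subsection{Spreading of Weighted Sums}

It remains to show that neither factor is concentrated. An \emph{Ising measure} on $\{0,1\}^{\I}$ is a probability measure proportional to the exponential of a real polynomial of degree at most two. A \emph{block} is an integer interval $[bN,(b+1)N)$ with $b\in\mathbb Z$. A set of integers is \emph{$M$-sparse} if it has at most $N/M$ points in every block.

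\begin{theorem}[Spreading]\label{thm:spread}
All but an $e^{-\Omega(q)}$ fraction of $\mathbf w\in[N]^q$ have the following property. Take any $\I\subseteq[q]$ with $|\I|\ge q/5$, any Ising measure $\nu$ on $\{0,1\}^{\I}$, any integer $\theta$, any $M$-sparse set $A$, and any $\lambda\ge1$. If $\omega\sim\nu$ and $c\in\I$ is independent and uniform, then
\begin{equation}
\Pr\Big(\theta+\sum_{i\in\I}w_i\omega_i\in A\Big)\le2\Pr\Big(\nu(\omega^c)<\frac{\nu(\omega)}\lambda\Big)+C\Big(\frac1\lambda+\frac{\lambda^4}{q^{0.1}}+\frac{\lambda^4}M\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:spread}.
\end{IEEEproof}

\begin{remark}[Exponentially Large Coefficients]
The measure $\nu$ may depend on $\mathbf w$, as the scheme does. Single flips reach only $q$ other values of the sum, whereas $N$ may be exponential in a power of $q$. The proof closes this gap by a generalization argument in the spirit of Occam's razor~\cite{BEHW}. The set of likely shifts of the sum has a short description and contains many of the random weights. It must therefore contain a constant fraction of $[N]$.
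\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the order of the energy needed for noisy weighted voting at every margin. Above margin $1/T$, the worst coefficients cost no more in order than uniform ones. Below it, $B$ bits of precision multiply the energy by $\log\log B$, until the decision costs as much as all of the votes. The law is a worst-case statement for constant mismatch probability, and we made no attempt to optimize its constants. It assumes hard decisions, a minimum amplitude and a schedule that does not depend on the votes. Adaptive schedules with collisions are known to be more powerful~\cite{EKS}. Determining $\mathcal C^*(\bal,\gamma)$ for each individual $\bal$ remains open.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Suppose first that $\gamma\ge T^{-1/2}$. Draw $O(\gamma^{-2})$ independent indices from the distribution $\bal$, and let the selected classifiers send their votes. Each reception has mean $(1-2Q(r_0))g$, so the sign of their sum succeeds by Chebyshev's inequality. For $\gamma<e^{-T}/T$, use Gallager's scheme~\cite{Gallager}. For bounded $T$, use repetition.

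In the remaining cases we use Algorithm~\ref{alg}, padded to a fixed schedule. Here $h=O(\log T)$.

\emph{Estimate of $g$.} From its own copy, the voter forms $\sum_t\alpha_tY_t/\rho_t$. This has mean $g$ and variance at most $16\delta/T$. So it determines $\sqrt T g$ to within $1$ with probability at least $0.98$. Apply Lemma~\ref{lem:phase} with $\varphi_t=\sqrt T\alpha_t$ and $\lfloor T/2\rfloor$ nodes. With probability at least $0.98$, this determines $\sqrt Tg$ modulo $2\pi$ to within $O(T^{-1/2})$. Together the two estimates determine $g$ to within $C_1/T$, for a constant $C_1$. Hence either line 3 gives the correct output, or $\gamma\le|g|\le2C_1/T$.

\emph{Phase measurements.} The rest of the algorithm uses at most $m=\Theta(h^2)$ frequencies. For a frequency $\xi$, choose $a_t\in[-\pi,\pi]$ with $a_t\equiv\xi\alpha_t\pmod{2\pi}$. Put $M=\lceil\pi\sqrt{\delta T}\rceil$ and $\varphi_t=a_t/M$, so that $\sum_t\varphi_t^2p_t\le1$. By Lemma~\ref{lem:phase}, $O(mM^2)$ fresh nodes give an error of at most $1/(400M)$ with probability at least $1-1/(100m)$. The $M$th power of this estimate is within $0.01$ of $e^{\ii\xi g}$. All the measurements together use $O(m^2(\delta T+1))$ nodes. This is at most $T/2$ if $\delta$ is a small constant times $m^{-2}$.

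\emph{Search.} If $|g|\le\Delta_j/2$, then $\cos(\xi g)>0.87$ for every $\xi\in[0,1/\Delta_j]$. If $|g|\ge4\Delta_j$, then $\E_\xi\cos(\xi g)\le\frac14$. By Hoeffding's inequality, all of the at most $h$ empirical averages are within $0.2$ of their means with probability at least $0.99$. Repeating each announcement $O(\log T)$ times lets all nodes decode all announcements with probability at least $0.99$.

On these events the loop preserves $\Delta_{j_0}/2<|g|<4\Delta_{j_1}$. At the end, $\frac1{16}<|g|/(8\Delta_{j_0})<1$. So the final sine has the sign of $g$ and magnitude above $0.06$. The total failure probability is below $0.1$, and the energy is $O(T\log h)$, as required.

\section{Proof of Theorem~\ref{thm:ising}}\label{pf:ising}

We use the following form of the standard level-$l$ inequality (see~\cite[Ch.~9]{ODonnell}).

\begin{lemma}\label{lem:level}
Let $\xi_i$ be finitely many independent mean-zero variables with $|\xi_i|\le A$. Let $\beta\ge2$, and let $\phi$ be a random variable with $0\le\phi\le e^\beta$ and $\E\phi\le1$. Put $\widehat\phi(U)=\E[\phi\prod_{i\in U}\xi_i]$. Then
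\begin{equation}\label{eq:level}
\sum_{|U|=l}\widehat\phi(U)^2\le e^2(A^2\beta)^l .
\end{equation}
If $S$ is a random set of size $k$ with $\Pr(U\subseteq S)\le\vartheta^{|U|}$ for all $U$, then $\sum_{U\subseteq S,|U|=l}|\widehat\phi(U)|$ has $L^2$ norm at most $e(A^2\beta k\vartheta)^{l/2}$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma^2$ be the left side of \eqref{eq:level}, and let $P=\sum_{|U|=l}\widehat\phi(U)\prod_{i\in U}\xi_i$. Given $\xi$, draw independent signs with means $\xi_i/A$. Unconditionally they are independent and uniform. Bonami's inequality states that a degree-$l$ polynomial in such signs has $L^\beta$ norm at most $(\beta-1)^{l/2}$ times its $L^2$ norm. With Jensen's inequality, this gives $\|P\|_\beta\le A^l\beta^{l/2}\sigma$. By H\"older's inequality, $\sigma^2=\E[\phi P]\le(\E[\phi|P|^\beta])^{1/\beta}\le e\|P\|_\beta$, which proves \eqref{eq:level}. The last claim follows from Cauchy--Schwarz, since the sum has at most $k^l$ terms.
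\end{IEEEproof}

\subsection{Reduction to Noisy Copies}

This reduction is due to Goyal, Kindler, and Saks~\cite{GKS}; we include it to cover unequal amplitudes. Let $V$ be the set of active classifiers in usable classes. Since $Q(r)\ge e^{-Cr^2}$ for $r\ge r_0$, the product of the crossover probabilities over the slots of any $t\in V$ is at least $e^{-C_0\kappa}$, for a constant $C_0$. Put $\varepsilon=e^{-C_0\kappa}/4$. For small $c_0$ we have $1/\varepsilon\le(\log T)^{1/4}$, and hence
\begin{equation}\label{eq:eps}
\exp(O(\varepsilon^{-2}))=T^{o(1)}.
\end{equation}

Give each node $j\in\{0,\ldots,T\}$ an independent copy $Y^j$ of $x_V$, with each bit flipped independently with probability $\varepsilon$. For $t\in V$, let $P_y$ be the law of independent noisy versions of a bit $y$, one for each slot of $t$, with the crossover probability of that slot. Every atom of $P_y$ has mass at least $4\varepsilon$. So $P'_y=((1-\varepsilon)P_y-\varepsilon P_{1-y})/(1-2\varepsilon)$ is a probability measure. By sampling from $P'_{y}$ with $y=Y_t^j$, node $j$ obtains a sample from $P_{x_t}$.

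Now simulate the scheme by noiseless public announcements. A transmitter outside $V$ announces its symbol, and the receivers add their own noise. A transmitter $t\in V$ announces the two symbols it would send for $x_t=0$ and for $x_t=1$. If they agree, the receivers add their own noise. Otherwise each receiver selects one of them using its noisy version of $x_t$ for that slot. The voter announces its output last. This preserves the joint law of $x$ and the output. Node $j$ announces a fixed number $b_j$ of bits, and $\sum_j(b_j+1)=O(\kappa T)$.

Call node $j$ \emph{heavy} if $b_j>T^{0.9}$, and \emph{light} otherwise. There are $J\le T^{0.1+o(1)}$ heavy nodes. We decorrelate their copies by the pinning method of~\cite{Montanari,RT}. Put $R=\lceil T^{0.22}\rceil$ and $L=\lceil T^{0.44}\rceil$. A \emph{batch} is a list of $R$ independent copies of $S$. Choose $L'$ uniformly from $\{0,\ldots,L-1\}$, draw $L'$ independent batches, and let every heavy node announce its copy on all their positions. This adds at most $JLRk\le T$ bits, which we include in the $b_j$.

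Let $\tau$ consist of these batches and all announcements. The set $S$ is independent of $\tau$, $x$ and the copies.

\subsection{The Likelihood}

Let $\phi_j(y)\in[0,1]$ be the probability that node $j$, holding the copy $y$, makes its announcements in $\tau$ when the other nodes make theirs. It does not depend on $x_V$. Put $F_j(x)=\sum_y\phi_j(y)\Pr(Y^j=y\mid x)$. The likelihood of $\tau$ is proportional to $\prod_jF_j(x)$. Given $(\tau,x)$, the copies are independent, and the law $\nu_x^j$ of $Y^j$ has density $\phi_j/F_j(x)$ with respect to its law given $x$.

Let $\ell_i=\Pr(Y_i^j\mid1-x_i)/\Pr(Y_i^j\mid x_i)\in[\varepsilon,1/\varepsilon]$. For $D\subseteq V$ and any event $E$,
\begin{equation}\label{eq:change}
\frac{F_j(x^D)}{F_j(x)}\,\nu^j_{x^D}(E)=\E_{\nu_x^j}\Big[\mathbf 1_E\prod_{i\in D}\ell_i\Big].
\end{equation}
Define $\widehat F_j(U)=\E_{\nu_x^j}\prod_{i\in U}(\ell_i-1)$ and $u_{j,i}=\widehat F_j(\{i\})$. Then
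\begin{equation}\label{eq:expand}
\frac{F_j(x^D)}{F_j(x)}=\sum_{U\subseteq D}\widehat F_j(U),\qquad \varepsilon\le1+u_{j,i}\le\frac1\varepsilon .
\end{equation}

Given $x$ alone, the variables $\ell_i-1$ are independent with mean zero. So Lemma~\ref{lem:level} applies to $\widehat F_j$ with $A=1/\varepsilon$ and $\beta_j=2+\log(1/F_j(x))$. For fixed batches, the numbers $2^{-b_j}\prod_{j'\ne j}F_{j'}(x)$ sum to one over $\tau$, because they describe a run in which node $j$ announces uniform bits. Therefore
\begin{equation}\label{eq:beta}
\Pr(\beta_j>b_j+2+u)\le e^{-u}\qquad(u\ge0).
\end{equation}

The copies are independent both given $x$ and given $(\tau,x)$. So for $U\neq\emptyset$ and $j\ne j'$, the tower property gives $\E[\widehat F_j(U)\widehat F_{j'}(U)]=0$. Hence, for any fixed set $\mathcal J$ of nodes,
\begin{equation}\label{eq:orth}
\E\Big(\sum_{j\in\mathcal J}\widehat F_j(U)\Big)^2=\sum_{j\in\mathcal J}\E\widehat F_j(U)^2 .
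\end{equation}

Put $W_0=(\tau,S,x_{-S})$. Draw $x^\circ$ from the law of $x$ given $W_0$, conditionally independently of everything else, and put $W=(W_0,x^\circ)$. The pairs $(W_0,x^\circ)$ and $(W_0,x)$ have the same law. \emph{From now on $\ell_i$, $\widehat F_j$, $u_{j,i}$ and $\beta_j$ are evaluated at $x^\circ$}, unless stated otherwise. For $z\in\{0,1\}^S$, let $D=\{i\in S:z_i\ne x_i^\circ\}$ and define
\begin{equation}\label{eq:defPhi}
\Phi(z)=\sum_{i\in D}\sum_j\log(1+u_{j,i})-\sum_{\{i,i'\}\subseteq D}\ \sum_{j\text{ light}}u_{j,i}u_{j,i'},
\end{equation}
where pairs are unordered and $i\ne i'$. This has the form \eqref{eq:Phi}, with $v_i=(1-2x_i^\circ)(u_{j,i})_{j\text{ light}}$.

\subsection{Light Nodes}

We show that with probability $1-o(1)$, uniformly in $z$,
\begin{equation}\label{eq:light}
\sum_{j\text{ light}}\log\frac{F_j(x[z])}{F_j(x^\circ)}=\Phi(z)-\sum_{i\in D}\sum_{j\text{ heavy}}\log(1+u_{j,i})+o(1).
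\end{equation}
In this subsection $j$ ranges over light nodes. Put
\begin{equation*}
a_j=\sum_{i\in S}|u_{j,i}|,\qquad t_j=\sum_{U\subseteq S,\,|U|\ge3}|\widehat F_j(U)|,\qquad
m_j=t_j+\sum_{\{i,i'\}\subseteq S}\big(|\widehat F_j(\{i,i'\})|+|u_{j,i}u_{j,i'}|\big),
\end{equation*}
and $\eta_j^2=2k\beta_j/(n\varepsilon^2)$. By \eqref{eq:beta}, with probability $1-o(1)$ the pair $(\tau,x^\circ)$ satisfies $\max_j\beta_j\le2T^{0.9}$ and $\sum_j\beta_j\le T\log T$. Fix such a pair. Since $k/n=O(T^{-0.996})$,
\begin{equation*}
\max_j\eta_j\le T^{-0.048+o(1)},\qquad\sum_j\eta_j^2\le T^{0.004+o(1)}.
\end{equation*}
By Lemma~\ref{lem:level} and \eqref{eq:sparseS}, the $L^2$ norms over $S$ of $a_j$, $m_j$ and $t_j$ are $O(\eta_j)$, $O(\eta_j^2)$ and $O(\eta_j^3)$. For the products in $m_j$, we use $\sum_{i,i'}u_{j,i}^2u_{j,i'}^2\le(e^2\beta_j/\varepsilon^2)^2$ and the same Cauchy--Schwarz step. As $\sum_j\eta_j^3\le T^{-0.044+o(1)}$, Markov's inequality shows that with probability $1-o(1)$,
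\begin{equation}\label{eq:errors}
\sum_j(m_j^2+m_ja_j+t_j)\le T^{-0.04}.
\end{equation}

Assume \eqref{eq:errors}, and fix $j$ and $D\subseteq S$. From $a_j^2\le a_j/\varepsilon+2m_j$ we get $a_j\le2/\varepsilon$. The product $\Pi=\prod_{i\in D}(1+u_{j,i})$ satisfies $|\log\Pi|\le a_j/\varepsilon$. By \eqref{eq:eps}, $1/\Pi\le T^{o(1)}$ and $|1/\Pi-1|\le T^{o(1)}a_j$. By \eqref{eq:expand}, the difference $\Delta=F_j(x[z])/F_j(x^\circ)-\Pi$ equals
\begin{equation*}
\Delta=\sum_{\{i,i'\}\subseteq D}\big(\widehat F_j(\{i,i'\})-u_{j,i}u_{j,i'}\big)+O\big(t_j+m_j(e^{a_j}-1)\big).
\end{equation*}
Here $e^{a_j}-1\le T^{o(1)}a_j$, so $|\Delta|\le T^{o(1)}m_j$. It follows that
\begin{equation*}
\log(\Pi+\Delta)=\log\Pi+\Delta+O\big(T^{o(1)}(m_ja_j+m_j^2)\big).
\end{equation*}

Summing over $j$ and using \eqref{eq:errors} gives \eqref{eq:light}, apart from the term $\sum_{U\subseteq D,|U|=2}\sum_j\widehat F_j(U)$. By \eqref{eq:sparseS}, \eqref{eq:level}, \eqref{eq:beta} and \eqref{eq:orth},
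\begin{equation*}
\E\Big(\sum_{U\subseteq S,\,|U|=2}\Big|\sum_j\widehat F_j(U)\Big|\Big)^2\le\frac{Ck^2}{n^2\varepsilon^4}\sum_j(b_j+1)^2\le T^{-0.092+o(1)}.
\end{equation*}
So with probability $1-o(1)$ this term is also $o(1)$ uniformly in $D$, which proves \eqref{eq:light}.

\subsection{Heavy Nodes}

Complete $S$ to a fresh batch $\mathcal P=(S,S')$, where $S'$ is independent of everything so far. With probability $1-O(kR^2/n)=1-o(1)$, no position occurs twice in $\mathcal P$. For a heavy node $j$, let $p_j$ be the law of $Y^j_{\mathcal P}$ under $\nu^j_{x^\circ}$, and let $\pi_j$ be the product of its marginals. We claim that
\begin{equation}\label{eq:pin}
\E\,\TV(p_j,\pi_j)\le\sqrt{kR/L},\qquad I(x_S;Y^j_{S'}\mid W_0,S')\le k/L .
\end{equation}

Let $i_1,\ldots,i_{kR}$ be the entries of $\mathcal P$. The expected relative entropy of $p_j$ with respect to $\pi_j$ is
\begin{equation*}
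\sum_{a=1}^{kR}\Big[H(Y^j_{i_a}\mid\tau,x,i_a)-H(Y^j_{i_a}\mid\tau,x,i_1,\ldots,i_a,Y^j_{i_1},\ldots,Y^j_{i_{a-1}})\Big].
\end{equation*}
Fix $a$, and let $H_l$ be the first entropy when $L'=l$. The positions $i_1,\ldots,i_{a-1}$ can be completed to a batch independent of $i_a$, so the second entropy is at least $H_{l+1}$. The average over $l$ telescopes to at most $1/L$. Pinsker's inequality now gives the first claim. The second follows by the same telescoping applied to $H(x_S\mid W_0)\le k$, since $S'$ is part of a batch independent of $S$.

Define $\beta$ by $e^\beta=2(T\varepsilon^{-2k})^k$, so that $\beta\le T^{0.004+o(1)}$. Put
\begin{equation*}
E_j=\{y:p_j(y)\le e^\beta\pi_j(y)\},\qquad\chi(z)=\prod_{j\text{ heavy}}\nu^j_{x[z]}(Y^j_{\mathcal P}\in E_j)\in[0,1].
\end{equation*}
Condition on $\tau$, on $x^\circ$, and on the set of positions in $\mathcal P$, assumed distinct. Then $S$ picks one of $R$ positions uniformly and independently from each group. Under $\pi_j$, the variables $\xi_i=\ell_i/(1+u_{j,i})-1$ are independent, have mean zero and are bounded by $\varepsilon^{-2}$. With $\phi=\mathbf 1_{E_j}p_j/\pi_j$, identity \eqref{eq:change} becomes
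\begin{equation*}
\frac{F_j(x[z])}{F_j(x^\circ)}\,\nu^j_{x[z]}(Y^j_{\mathcal P}\in E_j)=\prod_{i\in D}(1+u_{j,i})\cdot\Big(p_j(E_j)+\sum_{\emptyset\ne U\subseteq D}\widehat\phi(U)\Big).
\end{equation*}
We have $1-p_j(E_j)\le2\TV(p_j,\pi_j)$, whose overall expectation is $O(T^{-0.109})$ by \eqref{eq:pin}. Lemma~\ref{lem:level} with $\vartheta=1/R$ gives
\begin{equation*}
\E\sum_{\emptyset\ne U\subseteq S}|\widehat\phi(U)|=O\Big(\sqrt{k\beta/(R\varepsilon^4)}\Big)\le T^{-0.107+o(1)}.
\end{equation*}
Both bounds remain $o(1)$ after multiplication by $J$. Together with \eqref{eq:light}, this shows that with probability $1-o(1)$, uniformly in $z$,
\begin{equation}\label{eq:approx}
e^{\Phi(z)}=(1+o(1))\,\chi(z)\prod_{j=0}^T\frac{F_j(x[z])}{F_j(x^\circ)}.
\end{equation}

We next show that $\E\chi(x_S)=1-o(1)$. This expectation is the probability that the actual copies satisfy $Y^j_{\mathcal P}\in E_j$ for all heavy $j$. We use $p_j$ and $\pi_j$ also for their marginals.

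Given $(W,S')$, the law of $Y^j_{S'}$ is its law given $(W_0,S')$. By \eqref{eq:pin} and Pinsker's inequality, its expected distance from the corresponding marginal of $p_j$ is at most $\sqrt{k/L}$. Hence
\begin{equation*}
\Pr\big(p_j(Y^j_{S'})>2\pi_j(Y^j_{S'})\big)\le\sqrt{k/L}+2\sqrt{kR/L}.
\end{equation*}
Also, $\nu^j_x\le\varepsilon^{-2k}\nu^j_{x^\circ}$ by \eqref{eq:change}. So, except with probability $k/T$, we have $\pi_j(Y_i^j)\ge\varepsilon^{2k}/T$ for every $i\in S$. Outside these two exceptional events,
\begin{equation*}
p_j(Y^j_{\mathcal P})\le p_j(Y^j_{S'})\le2\pi_j(Y^j_{S'})\le e^\beta\pi_j(Y^j_{\mathcal P}).
\end{equation*}
A union bound over the $J$ heavy nodes gives $\E\chi(x_S)=1-o(1)$.

\subsection{Completion of the Proof}

Given $(W,S')$, or given $W$ alone, the law of $x_S$ is $P(z)\propto\mu(x[z])\prod_jF_j(x[z])$. With probability $1-o(1)$, we have $\sum_zP(z)\chi(z)=1-o(1)$. By \eqref{eq:approx}, the law in part (a) is proportional to $(1+o(1))P(z)\chi(z)$. Since $0\le\chi\le1$, part (a) follows.

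A uniform $i\in S$ equals any given classifier with probability at most $2/(nk)=O(1/T)$. By \eqref{eq:level} and \eqref{eq:beta},
\begin{equation*}
\E\|v_i\|^2\le\E\sum_ju_{j,i}^2=O(\kappa/\varepsilon^2).
\end{equation*}
We have $|\log(1+u)-u|\le u^2/\varepsilon$ whenever $1+u\ge\varepsilon$. So \eqref{eq:orth} gives $\E|\sum_{j\in\mathcal J}\log(1+u_{j,i})|\le e^{C\kappa}$ for any fixed $\mathcal J$, whether the coefficients are evaluated at $x$ or at $x^\circ$. On the event \eqref{eq:light},
\begin{equation*}
|\Phi(x_S^i)-\Phi(x_S)|\le\Big|\sum_{j\text{ light}}\log(1+u_{j,i}(x))\Big|+\Big|\sum_{j\text{ heavy}}\log(1+u_{j,i}(x^\circ))\Big|+1 .
\end{equation*}
Markov's inequality gives part (b).

\section{Proof of Theorem~\ref{thm:spread}}\label{pf:spread}

\subsection{Choice of the Weights}

Put $m=\lfloor q^{1/3}\rfloor$. Let $\mathcal F$ be the family of all sets
\begin{equation}\label{eq:Gamma}
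\Gamma=\{w\in[N]:\max\{\sigma(s+w),\sigma(s-w)\}\ge\vartheta\sigma(s)\}.
\end{equation}
Here $\vartheta>0$, $s\in\{0,\ldots,mN\}$, and $\sigma$ is the law of a weighted sum of at most $m$ bits, with any weights in $[N]$, under any Ising measure. This family does not depend on $\mathbf w$.

Warren's theorem~\cite{Warren}, in the form that allows zero signs~\cite{PR}, implies that $a$ real polynomials of degree at most $b$ in $l$ variables realize at most $(Cab)^l$ sign patterns. Fix $s$ and the weights defining $\sigma$. After clearing the normalization, the $2N$ quantities $\sigma(s\pm w)-\vartheta\sigma(s)$ are polynomials in $\vartheta$ and the exponentials of the Ising coefficients. Their degree and the number of variables are at most $m^2+1$. Counting also the choices of $s$ and of the weights, and using $B=O(q^{0.1})$, we get
\begin{equation*}
\log|\mathcal F|=O\big(m^2(B+\log m)\big)=o(q).
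\end{equation*}
By Hoeffding's inequality and a union bound, all but an $e^{-\Omega(q)}$ fraction of $\mathbf w$ satisfy
\begin{equation}\label{eq:occam}
\Gamma\in\mathcal F\ \text{ and }\ |\{c:w_c\in\Gamma\}|\ge q/12\quad\Longrightarrow\quad|\Gamma|\ge N/20 .
\end{equation}
Fix such a $\mathbf w$.

\subsection{Shifts by a Single Weight}

Write $s=\theta+\sum_iw_i\omega_i$ and $\zeta_0=\Pr(\nu(\omega^c)<\nu(\omega)/\lambda)$. Order $\I$ at random as $c_1,c_2,\ldots$, and choose $l$ uniformly from $[m]$. Put $\I'=\{c_1,\ldots,c_{l-1}\}$ and $c=c_l$. For every ordering, the chain rule gives
\begin{equation*}
\sum_{l=1}^mI(\omega_{c_l};s\mid\omega_{-\{c_1,\ldots,c_l\}})=H(s\mid\omega_{-\{c_1,\ldots,c_m\}})\le\log(mN+1).
\end{equation*}
Let $p(s,b)$ be the joint law of $s$ and $b=\omega_c$, given $\I'$, $c$ and the bits outside $\I'\cup\{c\}$. Denote its marginals by $p(s)$ and $\pi(b)$. By Pinsker's inequality,
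\begin{equation}\label{eq:indep}
\E\sum_{s,b}|p(s,b)-p(s)\pi(b)|\le\sqrt{2\log(mN+1)/m}=O(q^{-0.1}).
\end{equation}

Let $s'=s+(1-2b)w_c$ be the value of the sum at $\omega^c$. We exclude three events.
\begin{enumerate}
\item $p(s',1-b)<p(s,b)/\lambda^2$. The strings in this event that satisfy $\nu(\omega)\le\lambda\nu(\omega^c)$ have conditional mass at most $\lambda\sum p(s',1-b)\le1/\lambda$, where the sum is over the pairs $(s,b)$ in the event. So the event has probability at most $\zeta_0+1/\lambda$.
\item $\pi(b)<\lambda^{-2}$. This has probability at most $2\lambda^{-2}$.
\item Neither event above occurs, but $p(s',b)<p(s,b)/(2\lambda^4)$. Here $p(s')\pi(b)\ge p(s,b)/\lambda^4$, and so $p(s,b)\le2\lambda^4|p(s',b)-p(s')\pi(b)|$. The map $(s,b)\mapsto(s',b)$ is injective. By \eqref{eq:indep}, the event has probability $O(\lambda^4q^{-0.1})$.
\end{enumerate}

Let $\sigma$ be the law of the sum given $\I'$ and all bits outside $\I'$. It equals $p(\cdot,b)/\pi(b)$ and does not depend on $c$. We have shown that
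\begin{equation}\label{eq:shift}
\sigma(s')\ge\sigma(s)/(2\lambda^4)
\end{equation}
except with probability $\zeta=\zeta_0+O(1/\lambda+\lambda^4q^{-0.1})$.

\subsection{From the Weights to Many Shifts}

Given $(\I',\omega)$, the index $c$ is uniform in $\I\setminus\I'$. So with probability at least $1-2\zeta$ over $(\I',\omega)$, inequality \eqref{eq:shift} holds for at least $(q/5-m)/2\ge q/12$ indices $c$.

Fixing some bits of an Ising measure leaves an Ising measure. Hence, after subtracting $\theta$ and the contribution of the bits outside $\I'$ from the sum, we see that the set \eqref{eq:Gamma} with $\vartheta=1/(2\lambda^4)$ belongs to $\mathcal F$. By \eqref{eq:occam} it has at least $N/20$ elements, so
\begin{equation}\label{eq:flat}
\sigma(s)\le\frac{40\lambda^4}{N}\,\sigma([s-N,s+N]).
\end{equation}
Given $\I'$ and the bits outside it, $s$ has law $\sigma$. Every integer is within distance $N$ of at most $3N/M$ points of $A$. Summing \eqref{eq:flat} over $s\in A$ shows that $s\in A$ and \eqref{eq:flat} hold together with probability at most $120\lambda^4/M$. Thus $\Pr(s\in A)\le2\zeta+120\lambda^4/M$.

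\section{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

Take $\mathbf w$ as in Theorem~\ref{thm:spread}. By averaging, we may fix the shared randomness. We may assume that $\kappa\le c_0\log\log T$, since otherwise the claim is trivial for large $C$.

\subsection{Normalization of the Hard Distribution}

For uniform $x$, the sums $s^+$ and $s^-$ are independent and identically distributed, and they range over at most $T$ blocks. So the probability $P_0$ that they lie in the same block is at least $1/T$. By Cauchy--Schwarz, for $0\le j\le B$ the event $\lfloor s^+/2^j\rfloor=\lfloor s^-/2^j\rfloor$ has probability at least $2^jP_0/N$. This event implies $|d|<2^j$. Therefore
\begin{equation*}
K_1(d)\ge\frac12\sum_{j=0}^B2^{-j}\,\mathbf 1\{\lfloor s^+/2^j\rfloor=\lfloor s^-/2^j\rfloor\},\qquad\E_{\rm unif}K_1\ge\frac{(B+1)P_0}{2N}.
\end{equation*}
If $|d|<2N$, the two block indices differ by at most two. So $\E_{\rm unif}K_0\le5\sqrt BP_0/N$, again by Cauchy--Schwarz. Since $K\le3$, we conclude that
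\begin{equation}\label{eq:mu}
\E_\mu[K_0/K]\le10/\sqrt B,\qquad\mu\le3NT\cdot(\text{uniform measure}).
\end{equation}

\subsection{Decoupling}

Apply Theorem~\ref{thm:ising}. From now on, keep the law of $W$ but draw $z=x_S$ from the law proportional to $\mu(x[z])e^{\Phi(z)}$. By part (a), this changes every probability by $o(1)$.

Let $v^\pm=\sum z_iv_i$, where the sum is over the members of $S$ in the groups $G_c^\pm$. Reveal $Z=v^+-v^-+\mathcal N(0,\mathrm{Id})$, with independent Gaussian noise. This is a Hubbard--Stratonovich transformation:
\begin{equation*}
-\tfrac12\|v^++v^-\|^2-\tfrac12\|Z-v^++v^-\|^2=\big(\langle Z,v^+\rangle-\|v^+\|^2\big)-\big(\langle Z,v^-\rangle+\|v^-\|^2\big)-\tfrac12\|Z\|^2 .
\end{equation*}
Consequently, there are nonnegative finitely supported functions $a^\pm$, determined by $(W,Z)$, such that
\begin{equation}\label{eq:product}
\Pr(s^+=s,\ s^-=t\mid W,Z)=a^+(s)\,a^-(t)\,K(s-t+\tfrac12).
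\end{equation}

\subsection{The Factors Are Spread}

Put $M=B^{1/4}$ and $\lambda=B^{1/32}$. Let $a_b^\pm$ be the sum of $a^\pm$ over block $b$. Let $A^\pm$ be the set of $s$ with $a^\pm(s)>Ma_b^\pm/N$, where $b$ is the block of $s$. Both sets are $M$-sparse and determined by $(W,Z)$. We claim that
\begin{equation}\label{eq:bad}
\Pr(s^+\in A^+)+\Pr(s^-\in A^-)\le e^{C\kappa}/\log B+o(1).
\end{equation}

For a usable class $c$, let $z_c^+$ and $z_c^-$ be the bits of its two members in $S$. Let $\I=\{c:z_c^+=z_c^-\}$. For uniform $x$, the size of $\I$ is binomial with mean at least $q/4$. By \eqref{eq:mu},
\begin{equation*}
\Pr(|\I|<q/5)\le3NTe^{-\Omega(q)}+o(1)=o(1).
\end{equation*}
Condition on $W$, $Z$ and all the differences $z_c^+-z_c^-$. The remaining variables are $\omega_c=z_c^+=z_c^-$ for $c\in\I$. They do not affect $d$, and hence do not affect $\mu$. So their conditional law $\nu$ is an Ising measure. Each of $s^\pm$ is a constant plus $\sum_{c\in\I}w_c\omega_c$.

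Flipping $\omega_c$ flips two coordinates $i,i'$ of $z$. Suppose that $\Xi_i,\Xi_{i'}\le u$. Then $\Phi$ changes by at most $2u$, and the mean of $Z$ moves by a vector of squared norm at most $4u$. The log-density of $Z$ therefore changes by a term of magnitude at most $2u$ plus a centered Gaussian of variance at most $4u$. So $\nu(\omega^c)\ge e^{-5u}\nu(\omega)$, except with probability at most $4/u$ over the Gaussian noise.

Take $u=(\log\lambda)/5$. When $|\I|\ge q/5$, choosing $c$ uniformly from $\I$ instead of from all usable classes increases probabilities by a factor of at most $5$. By Theorem~\ref{thm:ising}(b),
\begin{equation*}
\Pr\big(|\I|\ge q/5\ \text{ and }\ \nu(\omega^c)<\nu(\omega)/\lambda\big)\le e^{C\kappa}/\log B+o(1).
\end{equation*}
Apply Theorem~\ref{thm:spread} conditionally and average. Its remaining error terms are $O(B^{-1/32})+o(1)$, which proves \eqref{eq:bad}.

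\subsection{The Sign Remains Hidden}

The signed kernel $K_1(d)\sign(d)$ equals $1/d$ on the half-integers with $|d|<N$. Its Fourier transform has modulus
\begin{equation*}
4\Big|\sum_{j=0}^{N-1}\frac{\sin((2j+1)\theta/2)}{2j+1}\Big|\le C,
\end{equation*}
because the partial Fourier sums of a square wave are uniformly bounded. Hence the bilinear form of this kernel on $\ell^2(\mathbb Z)$ has norm at most $C$. The kernel vanishes unless the blocks of $s$ and $t$ are equal or adjacent.

After deleting $A^\pm$, the restriction of $a^\pm$ to block $b$ has $\ell^2$ norm at most $a_b^\pm\sqrt{M/N}$. Thus
\begin{equation*}
\Big|\sum_{s\notin A^+,\ t\notin A^-}a^+(s)a^-(t)\,(K_1\cdot\sign)(s-t+\tfrac12)\Big|\le\frac{CM}N\sum_{|b-b'|\le1}a_b^+a_{b'}^-\le\frac{CM}{\sqrt B}.
\end{equation*}
The last step holds because $K\ge\sqrt B/N$ on equal or adjacent blocks, and \eqref{eq:product} sums to one. Adding the contributions of $K_0$ and of $A^\pm$, which are bounded in \eqref{eq:mu} and \eqref{eq:bad}, gives
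\begin{equation*}
\E\big|\E[\sign(d)\mid W,Z]\big|\le\frac C{B^{1/4}}+\frac{10}{\sqrt B}+\frac{e^{C\kappa}}{\log B}+o(1).
\end{equation*}
The output of the scheme is a function of $W$, so $1-2P_m$ is at most this quantity plus $o(1)$. This proves the theorem.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:bits}}\label{pf:main}

The upper bound is Theorem~\ref{thm:upper}.

We first prove the standard sampling bound $\Omega(\min\{\gamma^{-2},T\})$. At least one slot is always needed, so assume that $\gamma\le1/20$. Let $m$ be the largest odd integer not exceeding $\min\{T,\gamma^{-2}/400\}$. Put coefficient $1/m$ on $m$ classifiers, let them vote independently and uniformly, and fix the other votes. A sum of $m$ uniform signs takes each value with probability at most $m^{-1/2}$. Hence $\Pr(|g|<\gamma)\le2\gamma\sqrt m\le0.1$, and a valid scheme has average mismatch probability at most $0.4$. Fix shared randomness for which this still holds.

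Suppose that only $j\le m/2$ of the $m$ classifiers transmit. Let $X$ be the sum of their votes, and let $X'$ be the sum of the other $m-j$ votes. Then $X'$ is symmetric and independent of $X$ and the output jointly. So
\begin{equation*}
P_m\ge\frac12\Pr(|X'|>|X|)\ge\frac12-\frac{\E|X|}{\sqrt{m-j}}\ge\frac12-\sqrt{\frac{2j}m}.
\end{equation*}
This forces $j\ge m/200$, so the energy is at least $r_0^2m/200$.

This proves the lower bound in \eqref{eq:law} whenever $\min\{T,\log_+\frac1{\gamma T}\}$ is below any fixed constant. Otherwise, take
\begin{equation*}
B=\Big\lfloor\min\Big\{T^{0.0002},\log_2\frac1{\gamma T}\Big\}\Big\rfloor .
\end{equation*}
Every input of the hard ensemble has margin at least $\gamma$. Since $B$ and $T$ are large, Theorem~\ref{thm:lower} shows that $P_m\le\frac13$ requires energy $\Omega(T\log\log B)$. This has the order stated in \eqref{eq:law}.

For Corollary~\ref{cor:bits}, an untied vote with integer coefficients at most $2^B$ has margin at least $2^{-B}/T$, which gives the upper bound. For bounded $B$, the lower bound follows from the majority example above. For large $B$, it follows from Theorem~\ref{thm:lower} with precision $\lfloor\min\{B,T^{0.0002}\}\rfloor$.

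\end{document}
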